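\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sst}{\Sigma_\star}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{The Query Complexity of Log-Concave Covariance Estimation:\\ Values, Gradients, and Hessians}
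\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance of a distribution given by an unnormalized density is usually estimated by drawing samples and averaging. We determine how many queries to the log-density this task requires. Consider strongly log-concave distributions on $\R^d$ with bounded condition number, and any small, at most inverse-polynomially small, accuracy $\eps$ in operator norm. We show that $\Theta(d/\eps^2)$ gradient queries or $\Theta(d^2/\eps^2)$ value queries are necessary and sufficient, with no logarithmic factors. With Hessians the dimension almost disappears: $O(\eps^{-2}\log d)$ Hessians at suitably correlated samples suffice, whereas an estimator that sees only independent samples needs $\Omega(d/\eps^2)$ of them. The upper bounds come from an exact formula that writes the covariance as the expectation of a short product of contractions, evaluated at the leaves of a random tree. The lower bounds hold for all adaptive randomized algorithms with exact oracles.
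\end{abstract}

\section{Introduction}

Many computations with a distribution $\pi\propto e^{-V}$ on $\R^d$ begin or end with its covariance matrix. In Bayesian inference it is the standard summary of posterior uncertainty. In Markov chain Monte Carlo it supplies the preconditioner, and in convex geometry it defines isotropic position~\cite{kls}. In each case the algorithm is given access to the potential $V$, and its cost is measured in evaluations of $V$ and its derivatives.

The existing theory splits this cost into two factors. The empirical covariance needs on the order of $d/\eps^2$ samples to reach accuracy $\eps$ in operator norm~\cite{alpt}, and each sample costs some number of queries. Much effort has gone into the second factor~\cite{altschuler,fan,openai} and into reusing the steps of a Markov chain~\cite{kook}. However, an algorithm that can differentiate $V$ need not average outer products of samples. To our knowledge, it was open whether the factor $d/\eps^2$ belongs to the problem or only to this method.

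We show that the answer depends on the oracle. For well-conditioned targets, the complexity with derivatives up to order $k\in\{0,1,2\}$ is
\[
 d^{\,2-k}/\eps^2 .
\]
For values and gradients this is tight up to constants, and it is attained in polynomial time. For Hessians we prove it up to a subpolynomial factor when the condition number is at most two. Our estimator draws only $O(\eps^{-2}\log d)$ samples, so with values or gradients the cost of sampling is a lower order term.

\section{Main Results}

For $\kappa\ge2$, let $\calF(\kappa)$ be the set of $V\in C^2(\R^d)$ such that $\nabla V(0)=0$ and
\begin{align}
 I\preceq\nabla^2V(x)\preceq\kappa I\quad\text{for all }x. \label{eq:class}
\end{align}
Let $\pi\propto e^{-V}$, and let $\Sst$ be its covariance. A \emph{query of order $k$} at $x$ returns the derivatives of $V$ at $x$ of orders $0,\dots,k$. We call queries of order $0$, $1$ and $2$ value, gradient and Hessian queries. Algorithms know $\kappa$, may be adaptive and randomized, and use exact real arithmetic. Query budgets hold on every execution.

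We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm. The letters $c,C$ denote absolute constants. Throughout, $\eps\in(0,1/2)$ and $\Lambda:=\log(d\kappa/\eps)$, and $\Ot(\cdot)$ hides powers of $\Lambda$.

\subsection{Upper Bounds}

\paragraph{Sample-based algorithm.}
The empirical covariance of $O(d/\eps^2)$ independent samples has error at most $\eps$~\cite{alpt}. No estimator that sees only independent samples does better, even for Gaussians~\cite[Chapter 15]{wainwright}. With the samplers of~\cite{altschuler,fan}, this approach costs $\Ot(\kappa d^{3/2}/\eps^2)$ gradient queries. For $\kappa=2$, the recent sampler of~\cite{openai}, applied to a product of copies of $\pi$, lowers the cost to $O_\gamma((d/\eps)^\gamma\, d/\eps^2)$ for every $\gamma>0$, with unrestricted computation.

\paragraph{Derivative-based algorithm.}
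Define the matrices and the Gaussian tilts
\[
 A(x):=\frac{\kappa I-\nabla^2V(x)}{\kappa-1},\qquad
 \pi_{t,y}(x)\propto\exp\Big(-V(x)+\ip{y}{x}-\frac t2|x|^2\Big).
\]
Note that $0\preceq A(x)\preceq I$. Our estimator averages products of these matrices. The points at which they are evaluated come from Algorithm~\ref{alg:tree}, which repeatedly takes a noisy observation of a sample and continues twice, independently, from the resulting posterior. Algorithm~\ref{alg:cov} is the estimator.

\begin{algorithm}[htb]
\caption{$\Tree(t,y;u_1,\dots,u_n)$, which returns $n+1$ points.}
\label{alg:tree}
\begin{algorithmic}[1]
\REQUIRE Tilt $(t,y)$, distinct splitting times $u_1,\dots,u_n>t$.
\STATE Draw $X\sim\pi_{t,y}$. If $n=0$, {\bf return} $(X)$.
\STATE Let $j=\arg\min_i u_i$ and $Y=y+(u_j-t)X+\sqrt{u_j-t}\,\xi$, where $\xi\sim\calN(0,I)$.
\STATE Run $\Tree(u_j,Y;u_1,\dots,u_{j-1})$ and $\Tree(u_j,Y;u_{j+1},\dots,u_n)$ independently.
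\STATE {\bf return} the first list followed by the second.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Derivative-based covariance estimation.}
\label{alg:cov}
\begin{algorithmic}[1]
\REQUIRE Number of repetitions $m$.
\STATE Draw $n$ with $\Pr(n=i)=\kappa^{-1}(1-\kappa^{-1})^i$ for $i\ge0$.
\STATE Draw $u_1,\dots,u_n$ independently, with $\kappa/(\kappa+u_i)$ uniform on $(0,1)$.
\STATE Let $(X_1,\dots,X_{n+1})=\Tree(0,0;u_1,\dots,u_n)$.
\STATE Set $K=A(X_1)\cdots A(X_n)$, where the empty product is $I$.
\STATE {\bf return} the average $\Sh$ of $m$ independent copies of $K$.
\end{algorithmic}
\end{algorithm}

Our first result shows that this estimator has no bias.

\begin{thm}
\label{thm:identity}
Let $V\in C^2(\R^d)$ satisfy \eqref{eq:class}. In Algorithm~\ref{alg:cov} we have $X_{n+1}\sim\pi$, and for every $\varphi\in C^1(\R^d)$ with bounded gradient,
\[
 \Cov_\pi(x,\varphi(x))=\E[K\nabla\varphi(X_{n+1})].
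\]
In particular $\E[K]=\Sst$, while $\norm{K}\le1$ and $\E[n]=\kappa-1$.
\end{thm}

Two extreme cases help to interpret the formula. If the $X_i$ were independent, then $\E[K]$ would be the Cram\'er--Rao lower bound $(\E\nabla^2V)^{-1}$. If they were all equal, it would be the Brascamp--Lieb upper bound $\E[(\nabla^2V)^{-1}]$. The tree supplies the correlation that gives equality. The statistical gain comes from $\norm K\le1$, since the outer product of a centered sample with itself has norm of order $d$ when $\kappa$ is bounded.

We next account for the cost of the samples and remove the need for Hessians.

\begin{thm}
\label{thm:upper}
Each of the following budgets suffices to output $\Sh$ with $\Pr(\norm{\Sh-\Sst}\le\eps)\ge2/3$ for every $V\in\calF(\kappa)$:
\begin{enumerate}
\item[(a)] $O(\kappa\log(2d)/\eps^2)$ Hessian queries together with $O(\kappa\sqrt d\,\Lambda^5/\eps^2)$ gradient queries;
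\item[(b)] $O(\kappa(d+\sqrt d\,\Lambda^5)/\eps^2)$ gradient queries;
\item[(c)] $O(\kappa d(d+\sqrt d\,\Lambda^5)/\eps^2)$ value queries.
\end{enumerate}
The algorithms use $\mathrm{poly}(d,\kappa,1/\eps)$ arithmetic operations.
\end{thm}

No modulus of continuity is assumed for $\nabla^2V$. The gradient queries in (a) are spent only on drawing $O(\kappa\log(2d)/\eps^2)$ samples from tilts of $\pi$, so any faster high-accuracy sampler reduces their number. Once the samples are drawn, multiplying a vector by the output of Algorithm~\ref{alg:cov} takes $O(\kappa\log(2d)/\eps^2)$ Hessian-vector products in expectation.

Preconditioning calls for a relative guarantee. Running Theorem~\ref{thm:upper} at accuracy $\eps/\kappa$ gives one, at the price of a factor $\kappa^2$. This factor can be avoided.

\begin{thm}
\label{thm:relative}
Up to powers of $\Lambda$, each budget of Theorem~\ref{thm:upper} suffices to output, with probability at least $2/3$, a symmetric $\Sh$ such that $(1-\eps)\Sst\preceq\Sh\preceq(1+\eps)\Sst$.
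\end{thm}

Our last upper bound counts all queries in (a) together. It is the only result that relies on the preprint~\cite{openai}, and it places no limit on computation.

\begin{thm}
\label{thm:subpoly}
For every $\gamma>0$, a total of $O_\gamma((d/\eps)^\gamma/\eps^2)$ Hessian queries suffices to output $\Sh$ with $\Pr(\norm{\Sh-\Sst}\le\eps)\ge2/3$ for every $V\in\calF(2)$.
\end{thm}

\subsection{Lower Bounds}

The following minimax bound covers all three oracles, and any mixture of them. It holds even for the weaker requirement of Frobenius error $\eps\sqrt d$.

\begin{thm}
\label{thm:lower}
There are absolute constants $c,\eps_0,d_0>0$ with the following property. Let $d\ge d_0$ and $\exp(-d^{1/3})\le\eps\le\eps_0$, and set $\ell:=1+\log(1/\eps)/\log d$. Suppose an algorithm makes at most $N_k$ queries of order $k$, and satisfies $\Pr(\norm{\Sh-\Sst}_F\le\eps\sqrt d)\ge2/3$ for every $V\in\calF(2)$. Then
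\[
 N_0+dN_1+d^2N_2\ \ge\ \frac{c}{\ell^6}\cdot\frac{d^2}{\eps^2}.
\]
\end{thm}

The hard potentials are smooth and even, so the bound persists when the mean is known. Since $\ell$ is bounded when $1/\eps$ is polynomial in $d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match in that range.

\begin{cor}
Fix $\kappa\ge2$ and $a>0$. For all large $d$ and all $\eps\in[d^{-a},\eps_0]$, estimating $\Sst$ over $\calF(\kappa)$ to operator norm error $\eps$, or to Frobenius error $\eps\sqrt d$, has gradient query complexity $\Theta(d/\eps^2)$ and value query complexity $\Theta(d^2/\eps^2)$.
\end{cor}

In the same range $\Omega(1/\eps^2)$ Hessian queries are necessary, even if $o(d/\eps^2)$ gradient queries are free. Thus for fixed $\kappa$ the Hessian count in Theorem~\ref{thm:upper}(a) is optimal up to $\log d$, and Theorem~\ref{thm:subpoly} is optimal up to $(d/\eps)^\gamma$.

\section{Related Work}

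The number of samples needed to estimate a log-concave covariance was studied by Kannan, Lov\'asz and Simonovits~\cite{kls} and determined by Adamczak et al.~\cite{alpt}. Closest to our problem is the work of Kook and Zhang~\cite{kook}, who bound the query cost of the empirical covariance of dependent Markov chain iterates. These results all concern averages of outer products.

For sampling, the proximal sampler~\cite{lee,ccsw} and warm-started Metropolis chains achieve high accuracy with $\Ot(\kappa\sqrt d)$ queries~\cite{fan,altschuler}. We use the method of Fan, Yuan and Chen~\cite{fan}. The preprint~\cite{openai} shows that $d^{o(1)}$ gradient queries suffice for one sample when $\kappa=2$, and that $\Omega(\log d)$ are necessary; see~\cite{guo} for subsequent work. By comparison, Theorem~\ref{thm:upper}(b) spends $O(\kappa)$ queries for each sample that the empirical covariance would have used.

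Theorem~\ref{thm:identity} is a relative of the Helffer--Sj\"ostrand representation~\cite{helffer}, which expresses covariances through the Hessian along a Langevin diffusion. Our version involves only finitely many static samples. The Riccati equation behind it is standard in stochastic localization~\cite{eldan,elalaoui} and for the Polchinski flow~\cite{bbd}. Expanding a quadratic equation over random binary trees goes back to Wild~\cite{wild} and McKean~\cite{mckean}. Products of independent Hessians were used by Agarwal, Bullins and Hazan~\cite{agarwal} to invert an average Hessian.

Query lower bounds are known for volumes~\cite{rademacher}, normalizing constants~\cite{ge}, sampling~\cite{chewi} and Gaussian variational inference~\cite{park}. We know of none for covariance estimation that grows as $\eps\to0$. Gaussian targets cannot give one, since $d$ gradient queries identify them. Our proof uses the conditioning argument for Gaussian matrices from matrix-vector lower bounds~\cite{simchowitz,braverman}, applied in a tensor power of $\R^{d+1}$.

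\section{Proof Sketch}

\subsection{Upper Bounds}

\paragraph{The tree formula (Theorem~\ref{thm:identity}).}
Under increasingly precise Gaussian observations of a sample, the posterior covariance satisfies a Riccati equation. After rescaling, its terminal value is $\kappa I-\nabla^2V$. We expand the solution in powers of this terminal value, and each quadratic term becomes a split in Algorithm~\ref{alg:tree}. The proof is in Section~\ref{sec:identity}.

\paragraph{Query bounds (Theorems~\ref{thm:upper}, \ref{thm:relative} and~\ref{thm:subpoly}).}
Matrix concentration shows that $O(\eps^{-2}\log d)$ trees suffice. Without Hessians, we apply each product to about $d/\log d$ random vectors by finite differences, which cancels the logarithm. For relative error we apply the formula along a proximal chain and repeatedly rescale. The sampler of~\cite{openai} has constant total variation error, so we run it on one generation of all the trees at once and take medians recursively. The proofs are in Sections~\ref{sec:upper}--\ref{sec:subpoly}.

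\subsection{Lower Bounds}

\paragraph{Hiding a quadratic form (Theorem~\ref{thm:lower}).}
We perturb a Gaussian potential by a weak random quadratic form and a rescaled random polynomial of higher degree. A value query can then be answered with two products by a large rectangular Gaussian matrix. Each product carries limited information about the quadratic form, however the queries are placed. Resampling the form from its posterior yields a second potential with the same transcript and a different covariance. The proof is in Appendix~\ref{sec:lower}.

\section{Conclusion}

We determined how the query complexity of covariance estimation depends on dimension and accuracy for well-conditioned log-concave distributions. Each additional order of derivative, up to the second, saves essentially a factor of $d$.

Our upper bounds are nearly linear in $\kappa$, while our lower bound uses $\kappa=2$, so the optimal dependence on the condition number remains open. It also remains to remove the subpolynomial factor from Theorem~\ref{thm:subpoly}, and to find a counterpart of the tree formula for nonsmooth targets such as convex bodies.

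\appendix

\section{Sampling Toolbox}

We begin with standard properties of strongly log-concave measures; see e.g.~\cite{bgl}.

\begin{lem}
\label{lem:basic}
Let $f\in C^2(\R^d)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and let $\nu\propto e^{-f}$. Then $\nu$ satisfies the Poincar\'e, log-Sobolev and Talagrand inequalities with the same constants as $\calN(0,I/\mu)$, and its centered one-dimensional marginals are sub-Gaussian with variance proxy $1/\mu$. If $\varphi\in C^1$ and $\nabla\varphi$ has polynomial growth, then $\E_\nu[\varphi\nabla f]=\E_\nu[\nabla\varphi]$. Moreover, $\E_\nu|\nabla f|^2\le Ld$ and $I/L\preceq\Cov(\nu)\preceq I/\mu$.
\end{lem}

The next lemma describes stochastic localization~\cite{eldan,elalaoui}. Write $\Sigma(t,y):=\Cov(\pi_{t,y})$.

\begin{lem}
\label{lem:localization}
Fix $(t,y)$, draw $X\sim\pi_{t,y}$, and let $Y_u=y+(u-t)X+B_{u-t}$ for an independent Brownian motion $B$. Given $(Y_v)_{v\le u}$, the law of $X$ is $\pi_{u,Y_u}$. For Lipschitz $\varphi$, the vector $c_\varphi(t,y):=\Cov_{\pi_{t,y}}(x,\varphi)$ satisfies
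\[
 c_\varphi(t,y)=\E[c_\varphi(T,Y_T)]+\int_t^T\E[\Sigma(u,Y_u)c_\varphi(u,Y_u)]\,du .
\]
\end{lem}
\begin{proof}
The first claim is Bayes' rule. The conditional means of $X$ and $\varphi(X)$ are martingales with differentials $\Sigma(u,Y_u)\,d\widetilde B_u$ and $\ip{c_\varphi(u,Y_u)}{d\widetilde B_u}$, where $\widetilde B$ is the innovation Brownian motion~\cite{elalaoui}. Apply the law of total covariance and the It\^o isometry.
\end{proof}

\begin{lem}[Matrix Bernstein, {\cite[Theorem 6.1.1]{tropp}}]
\label{lem:bernstein}
If $\bar K$ is the average of $m$ independent $d\times d$ matrices of norm at most one, then $\E\norm{\bar K-\E\bar K}\le C\sqrt{\log(2d)/m}$.
\end{lem}

The \emph{proximal chain} for $\nu$ with step $\eta$ moves from $x$ by drawing $y\sim\calN(x,\eta I)$, and then drawing $x'$ from the density proportional to $\nu(x')e^{-|x'-y|^2/(2\eta)}$. It is reversible with respect to $\nu$.

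\begin{lem}[\cite{ccsw,klartag}]
\label{lem:proximal}
If $\nu$ is $\mu$-strongly log-concave, each step of the proximal chain divides the KL divergence to $\nu$ by at least $(1+\mu\eta)^2$. If $\nu$ has Poincar\'e constant $C_P$, each step divides the $\chi^2$ divergence by at least $(1+\eta/C_P)^2$. Every log-concave $\nu$ has $C_P\le C\log(2d)\norm{\Cov(\nu)}$.
\end{lem}

The next two lemmas are proved in Appendix~\ref{sec:deferred}. The first is essentially due to~\cite{fan}. We include its proof because we also need it with value queries.

\begin{lem}
\label{lem:sampler}
Let $f,\nu$ be as in Lemma~\ref{lem:basic} and let $\delta\in(0,1)$. Given $x_0$ with $|\nabla f(x_0)|^2\le Ld/\delta$, one can sample within total variation $\delta$ of $\nu$ using at most $C(L/\mu)\sqrt d\,\log^3(2dL/(\mu\delta))$ gradient queries, or $d+1$ times as many value queries.
\end{lem}

\begin{lem}
\label{lem:probe}
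Let $\Psi:\R^d\to\R^d$ be $C^1$ with Jacobian $A$, where $\norm{A(x)}\le1$. For $\sigma>0$, let $A_\sigma(x):=\E[A(x+\sigma\xi)]$ with $\xi\sim\calN(0,I)$. Given lists $(x_{j,1},\dots,x_{j,n_j})$ for $j\le m$, set
\[
 \bar K:=\frac1m\sum_{j=1}^mA_\sigma(x_{j,1})\cdots A_\sigma(x_{j,n_j}).
\]
For any integer $b\ge d/m$, one can compute $\widehat K$ with $\E\norm{\widehat K-\bar K}\le C\sqrt{d/(mb)}$ from $2b\sum_jn_j$ evaluations of $\Psi$. The same holds if the evaluations have sufficiently small errors.
\end{lem}

Finally, we quote the result used for Theorem~\ref{thm:subpoly}.

\begin{lem}[\cite{openai}]
\label{lem:openai}
For every $\gamma>0$ there is an algorithm that, for any $f\in C^2(\R^d)$ with a known minimizer and $I\preceq\nabla^2f\preceq2I$, makes at most $C_\gamma d^\gamma$ gradient queries and samples within total variation $1/10$ of the law proportional to $e^{-f}$.
\end{lem}

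\section{Analysis of the Estimators}

\subsection{Proof of Theorem~\ref{thm:identity}}
\label{sec:identity}

In Algorithm~\ref{alg:tree}, the average of $\pi_{u_j,Y}$ over $Y$ is $\pi_{t,y}$, by Lemma~\ref{lem:localization}. By induction every returned point has law $\pi_{t,y}$, which proves the first claim. For the formula, assume $|\nabla\varphi|\le1$ and define
\[
 G:=\kappa I-\nabla^2V,\quad r_t:=\frac1{\kappa+t},\quad
 W(t,y):=\frac{\Sigma(t,y)-r_tI}{r_t^2},\quad w(t,y):=\frac{c_\varphi(t,y)}{r_t}.
\]
The potential of $\pi_{t,y}$ has Hessian between $(1+t)I$ and $(\kappa+t)I$. Lemma~\ref{lem:basic} therefore gives $\norm{W}\le\kappa^2$ and $|w|\le\kappa$.

\paragraph{Two integral equations.}
Start the process $Y_u$ at $(t,y)$. By Lemma~\ref{lem:localization} and the product rule, for almost every $u$,
\[
 \frac{d}{du}\E[w(u,Y_u)]=\E\big[(I-\Sigma(u,Y_u)/r_u)\,c_\varphi(u,Y_u)\big]=-r_u^2\,\E[(Ww)(u,Y_u)].
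\]
Under $\pi_{u,y'}$, integration by parts gives $\E[\nabla\varphi]=\Cov(\nabla V+ux,\varphi)$. Hence
\[
 w(u,y')-\E_{\pi_{u,y'}}[\nabla\varphi]=\Cov_{\pi_{u,y'}}(\kappa x-\nabla V,\varphi),
\]
which has norm at most $\kappa/(1+u)$ by the Poincar\'e inequality. So $\E[w(u,Y_u)]\to\E_{\pi_{t,y}}[\nabla\varphi]$ as $u\to\infty$, and
\begin{align}
 w(t,y)=\E_{\pi_{t,y}}[\nabla\varphi]+\int_t^\infty\E[(Ww)(u,Y_u)]\,r_u^2\,du. \label{eq:w}
\end{align}
By scaling, \eqref{eq:w} holds for any bounded gradient. Take $\varphi=\ip{a}{\kappa x-\nabla V}$, for which $\nabla\varphi=Ga$. Integration by parts gives $\Cov_{\pi_{t,y}}(x,\nabla V)=I-t\Sigma(t,y)$, so $w=Wa$. Therefore
\begin{align}
 W(t,y)=\E_{\pi_{t,y}}[G]+\int_t^\infty\E[W(u,Y_u)^2]\,r_u^2\,du. \label{eq:W}
\end{align}

\paragraph{Expansion over trees.}
Let $\calT_N(t,y)$ be the law of $\Tree(t,y;u_1,\dots,u_{N-1})$ when the $r_{u_i}$ are independent and uniform on $(0,r_t)$. Taking expectations under this law, define
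\begin{align*}
 W_N(t,y)&:=r_t^{N-1}\E[G(X_1)\cdots G(X_N)],\\
 w_N(t,y)&:=r_t^{N-1}\E[G(X_1)\cdots G(X_{N-1})\nabla\varphi(X_N)].
\end{align*}
Let $N\ge2$. The index $j$ of the first split is uniform on $\{1,\dots,N-1\}$. Independently, its time $u$ has density $(N-1)r_u^{N-2}r_t^{-(N-1)}\cdot r_u^2$ on $(t,\infty)$. Given $(j,u)$, the other $r_{u_i}$ are independent and uniform on $(0,r_u)$. Given also $Y$, the two lists are thus independent, with laws $\calT_j(u,Y)$ and $\calT_{N-j}(u,Y)$. Since $r_u^{N-2}=r_u^{j-1}r_u^{N-j-1}$, we obtain
\[
 w_N(t,y)=\sum_{j=1}^{N-1}\int_t^\infty\E[(W_jw_{N-j})(u,Y_u)]\,r_u^2\,du,
\]
and the same recursion with $W$ in place of $w$.

We have $\norm G\le\kappa-1$ and $r_t\le1/\kappa$. So the series $W':=\sum_NW_N$ and $w':=\sum_Nw_N$ converge absolutely and uniformly, with $\norm{W'}\le\kappa^2$ and $|w'|\le\kappa$. Summing the recursions shows that $(W',w')$ also solves \eqref{eq:w} and \eqref{eq:W}.

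\paragraph{Uniqueness.}
By \eqref{eq:W}, the function $D:=\norm{W-W'}\le2\kappa^2$ satisfies $D(t,y)\le2\kappa^2\int_t^\infty\E[D(u,Y_u)]r_u^2\,du$. Since $dr_u=-r_u^2du$, induction gives $D(t,y)\le2\kappa^2(2\kappa^2r_t)^i/i!$ for all $i$. Thus $W=W'$, and the same argument applied to \eqref{eq:w} gives $w=w'$. Finally $G=(\kappa-1)A$, so
\[
 c_\varphi(0,0)=\sum_{i\ge0}\kappa^{-1}(1-\kappa^{-1})^i\,\E_{\calT_{i+1}(0,0)}[A(X_1)\cdots A(X_i)\nabla\varphi(X_{i+1})].
\]
This is the stated formula. Linear functions $\varphi$ give $\E[K]=\Sst$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

Let $m=\lceil C\log(2d)/\eps^2\rceil$ with $C$ large. With exact samples, Theorem~\ref{thm:identity} and Lemma~\ref{lem:bernstein} give $\E\norm{\Sh-\Sst}\le\eps/100$. Each tree uses $n$ Hessians and $2n+1$ samples.

\paragraph{Drawing the samples.}
Use Lemma~\ref{lem:sampler} with $\delta=1/(400\kappa m)$. Start the root call at $0$, and every other call at the point $X$ drawn by its parent. In the exact process, the conditional law of this $X$ given the tilt of the call is the target of the call. By Lemma~\ref{lem:basic} and Markov's inequality, it violates the starting condition with probability at most $\delta$. Coupling call by call, the exact and implemented processes agree except with probability $2\delta\cdot2\kappa m=0.01$.

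A call at time $t$ has condition number at most $(\kappa+t)/(1+t)$. There is one call at time $0$ and two at each $u_i$. The expected sum of these bounds over a tree is
\[
 \kappa+2(\kappa-1)\int_0^\infty\frac{\kappa+u}{1+u}\cdot\frac{\kappa\,du}{(\kappa+u)^2}=\kappa+2\kappa\log\kappa.
\]
Sampling therefore costs $O(\kappa\sqrt d\,\Lambda^5/\eps^2)$ gradient queries in expectation, or $d+1$ times as many value queries. We stop the algorithm if a query count would exceed $100$ times the bound on its expectation. Markov's inequality now gives (a).

\paragraph{Removing the Hessians.}
Let $V_\sigma(x):=\E[V(x+\sigma\xi)]$. It satisfies \eqref{eq:class}, and its associated matrix is $A_\sigma$. Also $0\le V_\sigma-V\le\zeta:=\kappa\sigma^2d/2$, so corresponding tilts of $V$ and $V_\sigma$ have density ratio in $[e^{-\zeta},e^{\zeta}]$. For small enough $\sigma$, their exact tree processes can thus be coupled with probability $0.99$, and the two covariances differ by at most $\eps/3$.

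For exact trees of $V_\sigma$, the matrix $\bar K$ of Lemma~\ref{lem:probe} has expected distance at most $\eps/100$ from the covariance for $V_\sigma$. Apply that lemma to the implemented trees, with $\Psi=(\kappa x-\nabla V)/(\kappa-1)$ and $b=\lceil d/\log(2d)\rceil$. It adds expected error at most $\eps/100$, and it uses $O(\kappa mb)=O(\kappa d/\eps^2)$ gradients in expectation. Markov's inequality and a union bound give (b). Since $\nabla V$ is Lipschitz, $d+1$ values determine a gradient to any prescribed precision. This gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:relative}}

We first derive a formula whose error does not depend on strong convexity. Let $U\in C^2$ be strongly convex with $\nabla^2U\preceq2\kappa I$, and suppose that $\nu\propto e^{-U}$ has covariance at most $2I$. Draw $Y_0\sim\nu*\calN(0,I)$. Given $Y_{i-1}$, run lines 1--4 of Algorithm~\ref{alg:cov} on the potential $U(x)+|x-Y_{i-1}|^2/2$, with parameter $2\kappa+1$. Let $K_i$ be the resulting product, whose factors have the form $I-\nabla^2U(x)/(2\kappa)$. Let $Y_i$ be the last point of the tree plus an independent standard Gaussian.

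\begin{lem}
\label{lem:chain}
For $T\ge C\log(2d)\log(1/\eps)$, we have $\big\|\Cov(\nu)-\sum_{i=1}^T\E[K_1\cdots K_i]\big\|\le\eps$.
\end{lem}
\begin{proof}
The sequence $(Y_i)$ is the auxiliary sequence of a stationary proximal chain with step one. Its transition operator is $\mathsf P=RR^*$, where $R$ is conditional expectation given $y$, while that of the proximal chain is $R^*R$. By Lemma~\ref{lem:proximal}, both have norm at most $(1+c/\log(2d))^{-1}$ on centered functions.

Let $\varphi\in C^1$ have bounded gradient, and put $\bar\varphi(x)=\E[\varphi(x+\xi)]$. Differentiating in $y$ and applying Theorem~\ref{thm:identity},
\[
 \nabla\mathsf P\varphi(y)=\Cov(x,\bar\varphi(x)\mid y)=\E[K_1\nabla\varphi(Y_1)\mid Y_0=y].
\]
Iterating this for $\varphi_a(y):=\ip{a}{y-\E Y_0}$ gives $\E[\nabla\mathsf P^i\varphi_a(Y_0)]=\E[K_1\cdots K_i]a$.

The density $p$ of $Y_0$ satisfies $-\nabla\log p(y)=y-\E[Y_1\mid Y_0=y]$. Integration by parts and self-adjointness in $L^2(p)$ then give
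\[
 \ip{a'}{\E[K_1\cdots K_i]a}=\ip{(I-\mathsf P)\varphi_{a'}}{\mathsf P^i\varphi_a}_{L^2(p)}=\ip{a'}{(\Gamma_i-\Gamma_{i+1})a},
\]
where $\Gamma_i:=\Cov(Y_0,Y_i)$. Since $\Gamma_0=\Cov(\nu)+I$, the case $i=0$ shows that $\Gamma_1=\Cov(\nu)$. The sum in the lemma thus equals $\Cov(\nu)-\Gamma_{T+1}$, and $\norm{\Gamma_{T+1}}\le3(1+c/\log(2d))^{-T-1}$.
\end{proof}

\paragraph{One round.}
Suppose we know $S$ with $\Sst\preceq S\preceq2I$. Then $U(x)=V(S^{1/2}x)$ satisfies the assumptions above, with covariance $S^{-1/2}\Sst S^{-1/2}\preceq I$. We estimate each of the $T$ expectations in Lemma~\ref{lem:chain} from $\Ot(\eps^{-2})$ independent chains.

Each chain needs one sample from $\nu$, which we obtain by sampling $\pi$ and multiplying by $S^{-1/2}$. It also needs $T$ trees. We implement them as in Section~\ref{sec:upper}, starting each root call at the point from which $Y_{i-1}$ was formed. This point again has the correct conditional law. Each $K_1\cdots K_i$ is a product of at most $2\kappa T$ contractions in expectation, so Lemmas~\ref{lem:bernstein} and~\ref{lem:probe} apply as before. When using Lemma~\ref{lem:probe}, we apply Lemma~\ref{lem:chain} to $U_\sigma$, whose covariance is at most $2I$ for small $\sigma$.

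By Markov's inequality, each budget therefore yields a symmetric $\widehat C$ with
\[
 \norm{\widehat C-S^{-1/2}\Sst S^{-1/2}}\le\eps/4,
\]
except with probability $1/(3J+3)$, where $J:=\lceil\log_4\kappa\rceil$.

\paragraph{Putting it together.}
Start with $S=I$, and repeat the update $S'=S^{1/2}(\widehat C+I/8)S^{1/2}$ for $J$ rounds. On success, $\Sst\preceq S'\preceq\Sst+S/4\preceq2I$. After these rounds $S\preceq\frac43\Sst+4^{-J}I\preceq3\Sst$, because $I\preceq\kappa\Sst$. One more round gives $\Sh=S^{1/2}\widehat CS^{1/2}$, which satisfies $\pm(\Sh-\Sst)\preceq\eps S/4\preceq\eps\Sst$. \qed

\subsection{Proof of Theorem~\ref{thm:subpoly}}
\label{sec:subpoly}

\paragraph{Depth of a tree.}
Fix $z>1$. Let $Z_N$ be the expected sum of $z^{\mathrm{depth}}$ over the leaves of a tree with $N$ leaves. Then $Z_1=1$, and induction gives
\[
 Z_N=\frac{2z}{N-1}\sum_{j<N}Z_j\le2z\sum_{j<N}j^{2z-1}\le N^{2z}.
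\]
Since $n$ is geometric, a tree has a leaf of depth at least $D$ with probability at most $C_zz^{-D}$. Take $z=5^{1/\gamma}$, and let $D$ be the least positive integer for which this is at most $\eps/10$. Then $5^D=O_\gamma(\eps^{-\gamma})$. We discard such trees by setting $K=0$, which creates bias at most $\eps/10$.

\paragraph{One generation.}
Let $\eps'=\eps/(4D)$ and $m=\lceil C\log(2d)/\eps'^2\rceil$. Draw the sizes and splitting times of $m$ trees, and call this state $H_0$. With probability $0.99$ there are at most $B:=300m$ calls; otherwise we stop. Stage $i\le D$ performs all calls at depth $i-1$, including their Gaussian observations, and produces the state $H_i$.

Let $F(H_i)$ be the expected final average when the remaining stages are exact. Call a state \emph{admissible} if all starting points for the next stage satisfy $|\nabla f(x_0)|^2\le100BLd$, where $f$ is the tilted potential of the call and $L=2+t$. The state $H_0$ is admissible. From any state, an exact stage produces an admissible state with probability $0.99$, as in Section~\ref{sec:upper}. The trees evolve independently, so Lemma~\ref{lem:bernstein} also gives $\norm{F(H_i)-F(H_{i-1})}\le\eps'$ with probability $0.99$.

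We implement a stage from an admissible state as follows. Rescale each tilted potential so that its Hessian lies in $[I,2I]$. Then $O(\log(dB))$ gradient descent steps find a point $x_1$ with $|\nabla f(x_1)|\le0.01/B$. Subtracting $\ip{\nabla f(x_1)}{x}$ makes $x_1$ the minimizer. By the log-Sobolev and Pinsker inequalities, this changes the law by at most $0.01/B$ in total variation. Now apply Lemma~\ref{lem:openai} once, to the product of all these laws. The stage costs $O_\gamma(B(dB)^\gamma)$ queries to $V$, and both events above hold together with probability at least $0.87$.

\paragraph{Recursive medians.}
We define functions $E(H_i)$ on pairs of unit vectors $(a,a')$. Let $E(H_D)(a,a')=\ip{a}{F(H_D)a'}$, which takes at most $B$ Hessian queries. Let $E(H_{i-1})$ be the pointwise median of $E(H_i)$ over five independent executions of stage $i$ and of the recursion below it.

We claim that for admissible $H_i$, with probability at least $0.9$, the function $E(H_i)$ is uniformly within $(D-i)\eps'$ of $\ip{a}{F(H_i)a'}$. This follows by downward induction. Each of the five executions fails with probability at most $0.13+0.1$, and $\Pr(\mathrm{Bin}(5,0.23)\ge3)<0.1$.

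Output a matrix whose bilinear form is uniformly closest to $E(H_0)$. On success it is within $2D\eps'$ of $F(H_0)$. By Lemma~\ref{lem:bernstein}, $\norm{F(H_0)-\Sst}\le\eps'+\eps/10$ with probability $0.99$, so the total error is below $\eps$. The total cost is $O_\gamma(5^DB(dB)^\gamma)$, and we conclude by decreasing $\gamma$ by a constant factor. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\subsection{The Hard Family}

Let $k=\lceil16\ell\rceil$ and $p=2k-2$. For a linear map $M:(\R^{d+1})^{\otimes k}\to(\R^{d+1})^{\otimes(k-2)}$, define
\[
 \Phi_M(z):=\frac{\ip{z^{\otimes(k-2)}}{Mz^{\otimes k}}}{|z|^{2k-4}},\qquad
 V_M(x):=\frac34|x|^2+\frac{\Phi_M(1,x)+\Phi_M(1,-x)}2 .
\]
The function $\Phi_M$ is homogeneous of degree two, and $V_M$ is smooth and even. Call $M$ \emph{good} if $\norm{\nabla^2\Phi_M(z)}\le1/2$ for all $z\ne0$. The good maps form a convex set, and for them $V_M\in\calF(2)$. Write $\Sigma_M$ for the corresponding covariance.

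Identify a symmetric $d\times d$ matrix $\Theta$ with an element of $(\R^{d+1})^{\otimes2}$ by adding a zero first row and column. Let $\calL(\Theta)$ be the map that contracts the last two tensor indices against $\Theta$. Then $\Phi_{\calL(\Theta)}(1,\pm x)=x^\T\Theta x$ and $\norm{\calL(\Theta)}=\norm\Theta_F$. Our prior is
\[
 M=\calL(\Theta)+sZ,\qquad s:=\frac1{1600\,p^3\sqrt{d+1}},\qquad\theta:=\frac{40\eps}{\sqrt d}.
\]
Here $Z$ has independent $\calN(0,1)$ entries. Independently, $\Theta$ has independent $\calN(0,\theta^2)$ coordinates in an orthonormal basis of the symmetric matrices, a space of dimension $d_2:=d(d+1)/2$.

\begin{lem}
\label{lem:good}
If $\eps\le10^{-5}$, then $M$ is good with probability at least $0.98$.
\end{lem}
\begin{proof}
View $Z$ as a $p$-linear form, and let $\norm Z_{\mathrm{inj}}$ be its maximum over unit vectors. Unit vectors satisfy $|\otimes_ia_i-\otimes_ia'_i|^2\le\sum_i|a_i-a'_i|^2$, since $1-\prod_it_i\le\sum_i(1-t_i)$ on $[-1,1]^p$. The Sudakov--Fernique inequality then gives $\E\norm Z_{\mathrm{inj}}\le p\sqrt{d+1}$.

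On the unit sphere, for $i\le2$, the $i$-th derivatives of $Z(z,\dots,z)$ and of $|z|^{2-p}$ have norms at most $p^i\norm Z_{\mathrm{inj}}$ and $p^i$. By the product rule and homogeneity, $\norm{\nabla^2\Phi_Z}\le4p^2\norm Z_{\mathrm{inj}}$ at every $z\neq0$. So with probability $0.99$ we have $\norm{\nabla^2\Phi_{sZ}}\le1/4$ throughout. Likewise $\E\norm\Theta\le2\theta\sqrt d$, so $\norm{2\Theta}\le16000\eps\le1/4$ with probability $0.99$.
\end{proof}

\subsection{The Posterior Distribution}

Set $N:=\lfloor s^2d_2/(2\theta^2)\rfloor$. The quantity inside the floor is an absolute constant times $d^2/(p^6\eps^2)$, and $N\le d^2/\eps^2$. Since $p\le34\ell$, it suffices to derive a contradiction from
\[
 3(N_0+dN_1+d^2N_2)\le N.
\]

A query of order $i$ at $x$ can be answered from the products of $M$ with the partial derivatives of $(1,\pm x)^{\otimes k}$ of order at most $i$. For $i=0,1,2$ there are $2$, $2(d+1)$ and $(d+1)(d+2)$ such vectors, which is at most $3d^i$. So the algorithm can be simulated with $N$ adaptive products $Mq_1,\dots,Mq_N$. By orthogonalizing and padding, we may assume that the $q_j$ are orthonormal. There is room to do so, because $N\le d^{2\ell}<(d+1)^k$.

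By Lemma~\ref{lem:good}, we can fix the algorithm's random seed so that
\begin{align}
 \Pr\big(M\text{ is good and }\norm{\Sh-\Sigma_M}_F\le\eps\sqrt d\big)\ge0.65. \label{eq:success}
\end{align}
Let $\mathcal H$ be the transcript of the products, and let $P$ be the orthogonal projection onto the span of the $q_j$.

\begin{lem}
\label{lem:twin}
There is a random symmetric matrix $\Delta$ such that $M':=M+\calL(\Delta)(I-P)$ satisfies $(\mathcal H,M')\overset{d}{=}(\mathcal H,M)$, and $\Pr(\norm\Delta_F^2\ge200\eps^2d)\ge0.9$.
\end{lem}
\begin{proof}
Let $T_j$ be the linear map $\Theta\mapsto\calL(\Theta)q_j$. Condition on $\Theta$ and on the first $j$ answers. By induction, the restriction of $Z$ to the orthogonal complement of $q_1,\dots,q_j$ is still standard Gaussian. In particular, the next answer has law $\calN(T_{j+1}\Theta,s^2I)$. Given $\mathcal H$, it follows that $\Theta$ is independent of $Z(I-P)$, and that it is Gaussian with precision
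\[
 \theta^{-2}I+s^{-2}\sum_{j=1}^NT_j^\T T_j .
\]
Draw $\Theta'$ independently from this conditional law, and set $\Delta=\Theta'-\Theta$. We have
\[
 M=MP+\calL(\Theta)(I-P)+sZ(I-P),
\]
where $P$ and $MP$ are determined by $\mathcal H$. The map $M'$ is the same expression with $\Theta'$ in place of $\Theta$. This proves the equality in law.

Reshape $q_j$ into a matrix whose columns are indexed by the last two tensor indices. Then $T_j$ is the restriction of this matrix to a subspace, so $\Tr(T_j^\T T_j)\le|q_j|^2=1$. The second term of the precision thus has trace at most $N/s^2\le d_2/(2\theta^2)$, and at least $d_2/2$ of its eigenvalues are at most $\theta^{-2}$. Given $\mathcal H$, the matrix $\Delta$ is therefore a centered Gaussian whose covariance has at least $d_2/2$ eigenvalues of size at least $\theta^2$. For large $d$, with probability $0.9$ we get $\norm\Delta_F^2\ge\theta^2d_2/4\ge200\eps^2d$.
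\end{proof}

\subsection{Sensitivity of the Covariance}

We first show that a subspace of dimension $N$ nearly misses the tensor powers of a typical sample.

\begin{lem}
\label{lem:miss}
Let $V\in\calF(2)$ be even and let $x\sim\pi$. Put $z=(1,x)$ and $u=z/|z|$. Every orthogonal projection $P$ of rank $N$ satisfies $\E[|z|^4|Pu^{\otimes k}|^2]\le1/12$.
\end{lem}
\begin{proof}
Since $V(0)\le V(x)\le V(0)+|x|^2$, the density of $x$ is bounded by the maximum density of $\calN(0,I/2)$. The volume formula for balls gives $\Pr(2e|x|^2/d\le t)\le t^{d/2}$. Integrating, $\E|x|^{-j}\le2(2e/d)^{j/2}$ for $0\le j\le d/2$.

We have $k\le17(1+d^{1/3})$, so this applies to $j=4k-8$ for large $d$. For a unit vector $a$, Cauchy--Schwarz and sub-Gaussianity give
\[
 \E[|z|^4\ip au^{2k}]\le\big(\E|x|^{8-4k}\big)^{1/2}\big(\E\ip az^{4k}\big)^{1/2}\le d^2(Ck/d)^k.
\]
Let $\Gamma:=\E[|z|^4u^{\otimes k}(u^{\otimes k})^\T]$. Using an independent copy $z'$ and $\E|z'|^4\le Cd^2$, for large $d$ we obtain
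\[
 \norm\Gamma_F^2=\E[|z|^4|z'|^4\ip u{u'}^{2k}]\le d^4(Ck/d)^k\le d^{4-k/2}.
\]
Finally $N\le d^{2\ell}$ and $k\ge16\ell$, so $\Tr(P\Gamma)\le\sqrt N\norm\Gamma_F\le d^{2-3\ell}\le1/d$.
\end{proof}

\begin{lem}
\label{lem:sensitive}
If $M$ and $M'=M+\calL(\Delta)(I-P)$ are both good, then $\norm{\Sigma_M-\Sigma_{M'}}_F\ge\norm\Delta_F/6$.
\end{lem}
\begin{proof}
Assume $\Delta\neq0$. For $t\in[0,1]$, the potential $V_t=(1-t)V_M+tV_{M'}$ is even and lies in $\calF(2)$. All expectations below are under the law proportional to $e^{-V_t}$, which has mean zero and covariance $\Sigma_t$. Write $V_{M'}-V_M=q-\psi$, where
\[
 q(x):=x^\T\Delta x,\qquad\psi(x):=\frac{\Phi_{\calL(\Delta)P}(1,x)+\Phi_{\calL(\Delta)P}(1,-x)}2 .
\]
We have $|\Phi_{\calL(\Delta)P}(z)|\le\norm\Delta_F|z|^2|Pu^{\otimes k}|$. By symmetry and Lemma~\ref{lem:miss}, $\E[\psi^2]\le\norm\Delta_F^2/12$.

Next let $h:=\ip{\nabla V_t}{\Delta x}-\Tr\Delta$. Integration by parts gives $\E[h\varphi]=\E\ip{\Delta x}{\nabla\varphi}$. Taking $\varphi=1,q,h$ and using $I/2\preceq\Sigma_t\preceq I$, we find that $\E[h]=0$ and
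\begin{align*}
 \E[hq]&=2\E|\Delta x|^2\ge\norm\Delta_F^2,\\
 \E[h^2]&=\E\ip{\Delta x}{\nabla^2V_t\,\Delta x}+\Tr(\Delta^2)\le3\norm\Delta_F^2.
\end{align*}
By Cauchy--Schwarz, $\Var(q)\ge\norm\Delta_F^2/3\ge4\E[\psi^2]$. Hence
\[
 -\frac d{dt}\Tr(\Delta\Sigma_t)=\Cov(q,q-\psi)\ge\frac12\Var(q)\ge\frac16\norm\Delta_F^2.
\]
Integrate over $t$ and apply Cauchy--Schwarz once more.
\end{proof}

\subsection{Putting It Together}

The output $\Sh$ is a function of $\mathcal H$. By Lemma~\ref{lem:twin}, inequality~\eqref{eq:success} also holds with $M'$ in place of $M$. So with probability at least $0.3$, both maps are good and $\norm{\Sigma_M-\Sigma_{M'}}_F\le2\eps\sqrt d$. On this event, Lemma~\ref{lem:sensitive} gives $\norm\Delta_F^2\le144\eps^2d$. By Lemma~\ref{lem:twin} that has probability at most $0.1$, a contradiction. \qed

\section{Deferred Proofs for the Sampling Toolbox}
\label{sec:deferred}

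\subsection{Proof of Lemma~\ref{lem:sampler}}

Rescale so that $L=1$. Put $R=2d/(\mu\delta)$, $\lambda=C\log R$ and $\eta=1/(4\lambda\sqrt d)$. Run the proximal chain from $\calN(x_0,I)$. By the log-Sobolev inequality, the initial KL divergence is at most $(|\nabla f(x_0)|^2+d)/\mu\le R$. By Lemma~\ref{lem:proximal}, $O(\lambda^2\sqrt d/\mu)$ exact steps reach total variation $\delta/2$. It suffices to implement each step with $O(\lambda)$ queries and error $O(2^{-\lambda})$.

Along the exact chain, Talagrand's inequality and Lemma~\ref{lem:basic} give $\E|\nabla f(y)|^2\le CR^2$. So $|\nabla f(y)|\le CR2^{\lambda/2}$ except with probability $2^{-\lambda}$. Starting from $x_1=y$, iterate $x_1\leftarrow y-\eta\nabla f(x_1)$, allowing gradient errors of norm at most $\beta:=\sqrt{\eta d}/8$. One iteration takes the residual $\varrho:=|\nabla f(x_1)+(x_1-y)/\eta|$ to at most $\eta\varrho+2\beta$. After $O(\lambda)$ iterations, $\varrho\le\sqrt{\eta d}$. This is the only use of gradients, and forward differences from $d+1$ values achieve the required precision.

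The target of the step has density proportional to $e^{-g}$ with respect to $\calN(x_1,\eta I)$, where $g(x):=f(x)+\ip{x_1-y}{x}/\eta$. Draw $x,x'$ independently from this Gaussian, and let $\omega=e^{g(x')-g(x)}$. Accept $x$ with probability $\min(\omega/2,1)$. By symmetry a trial succeeds with probability at least $1/4$, so $O(\lambda)$ trials suffice except with probability $2^{-\lambda}$.

For $x=x_1+\sqrt\eta\,\xi$ we have $|\nabla g(x)|^2\le2\eta(d+|\xi|^2)$. The Maurey--Pisier inequality~\cite{pisier} is the first step in
\[
 \E[\omega^\lambda]\le\E\exp\Big(\frac54\lambda^2\eta|\nabla g(x)|^2\Big)\le\E\exp\Big(\frac5{32}\Big(1+\frac{|\xi|^2}d\Big)\Big)\le2.
\]
The untruncated weight $\omega/2$ would give exactly the target, and it has total mass at least $1/2$ by Jensen's inequality. Truncation removes mass at most $\E[(\omega/2)^\lambda]\le2^{1-\lambda}$. The accepted law is therefore within $2^{2-\lambda}$ of the target. \qed

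\subsection{Proof of Lemma~\ref{lem:probe}}

For each list $(x_1,\dots,x_n)$, repeat the following $b$ times independently. Draw $g$ uniformly from $\{\pm1\}^d$, and draw independent points $z_i\sim\calN(x_i,\sigma^2I)$. Set $v_n=g$, and for $i=n,\dots,1$ compute
\[
 v_{i-1}=\frac{\Psi(z_i+\tau v_i)-\Psi(z_i)}\tau=\Big(\int_0^1A(z_i+s_i\tau v_i)\,ds_i\Big)v_i.
\]
Note that $|v_i|\le\sqrt d$. Let $\widehat K$ be the average of the $mb$ matrices $v_0g^\T$.

Let $F(z)$ be the corresponding average of $A(z_1)\cdots A(z_n)gg^\T$, where $z$ collects all the points. Then $\E[F(z)]=\bar K$. For unit vectors $a,a'$, the quantity $\ip{a}{F(z)a'}$ is an average of $mb$ independent variables with sub-exponential norm $O(1)$. Bernstein's inequality and a union bound over two $1/4$-nets of size $9^d$ give
\[
 \E\norm{F(z)-\bar K}\le C\sqrt{d/(mb)}.
\]

Now put $z_i^s=z_i+s_i\tau v_i$. The $v_i$ do not depend on $s$, so by multilinearity $\widehat K$ is the average of $F(z^s)$ over independent uniform $s_i\in[0,1]$. Fix $s$ and the sign vectors. The points $z^s_n,\dots,z^s_{i+1}$ determine $z_n,\dots,z_{i+1}$, and hence $v_i$. Given them, $z_i^s$ has law $\calN(x_i+s_i\tau v_i,\sigma^2I)$. By the chain rule, the KL divergence between the laws of $z^s$ and $z$ is at most $Q\tau^2d/(2\sigma^2)$, where $Q=b\sum_jn_j$. Since $\norm{F-\bar K}\le d+1$ always, Jensen's and Pinsker's inequalities yield
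\[
 \E\norm{\widehat K-\bar K}\le\E\norm{F(z)-\bar K}+(d+1)\tau\sqrt{Qd}/\sigma.
\]
Choose $\tau$ so that the last term is at most $\sqrt{d/(mb)}$.

Finally, each map $v_i\mapsto v_{i-1}$ is $1$-Lipschitz. Evaluation errors of norm $\beta$ therefore change $\widehat K$ by at most $2\beta\sqrt d\,\max_jn_j/\tau$, which is at most $\sqrt{d/(mb)}$ for small enough $\beta$. \qed

\end{document}
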